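# Critical Budgets for Constrained MDPs with Hard Stopping and Signed Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study episodic constrained MDPs with hard stopping in which each of $d$ resources can be both consumed and replenished. The agent collects reward for up to $T$ episodes and is stopped once some cumulative cost passes $B$. No null action, feasible policy, or Slater margin is assumed. When $B\ll\sqrt T$, the usual linear program can fail to describe the full-information optimum, and we determine what replaces it.

For every instance, the optimal reward per episode is asymptotically a step function of a sublinear budget. There are at most $d+1$ thresholds, each of the form $B\asymp T^{1/k}$ for an integer $k\le 2^d$. The thresholds and step heights are computable in polynomial time. A single learning algorithm has regret $o(T)$ on every instance whenever $B=\omega(\log T)$ is not of the order of a threshold. Finally, the least budget that permits survival for $T$ episodes is always $O(\log T)$ or $\Theta(T^{1/k})$, and we characterize the possible $k$ exactly by addition chains. With three resources this budget can be of order $T^{1/6}$ or $T^{1/8}$, but never $T^{1/7}$.

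## 1 Introduction

Anonymous (2027) introduced constrained MDPs (CMDPs) with hard stopping. Their benchmark is the best full-information strategy under the same stopping rule as the learner. They proved that a budget $B=\tilde\omega(1)$ suffices for sublinear regret, even without a null action or a feasible policy.

That result concerns one nonnegative cost. Fairness constraints, one of their reasons for dropping the null action, involve costs of both signs (Chzhen et al., 2023). So do replenishment and transfers between resources. For signed costs, a question comes before learning: how much can an *informed* agent earn from a small budget?

Two examples with two resources show that mean costs do not answer it. Let $\chi$ be a fresh random sign.

- A work action earns one and costs $(0,\chi)$. A refill action earns nothing and costs $(\chi,-1)$. Work alone lasts about $B^2$ episodes. However, the first resource tolerates about $B^2$ refills, which build a reserve of order $B^2$ in the second. Work can then last about $B^4$ episodes.
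- Work earns one and costs $(-\chi,\chi)$. Two unrewarded transfer actions cost $\frac12(\chi\mp1,\pm1)$. Keeping the resources level takes about one transfer per $B$ work episodes, and their total tolerates about $B^2$ transfers. The lifetime is about $B^3$.

In both examples the LP on mean costs has value $T$ and recommends working throughout. At $B=T^{0.3}$, that recommendation earns $o(T)$. The true optimum is $(1-o(1))T$ in the first example and $o(T)$ in the second.

**Our Model.** We keep the stopping rule and benchmark of Anonymous (2027), and allow cost vectors in $[-1,1]^d$. The benchmark may react to the entire history, even within an episode.

**Our Results.** We assign each policy $\pi$ an exponent $f_\pi\in\{1,\dots,2^d\}\cup\{\infty\}$. Informally, an informed agent can afford $\pi$ for about $B^{f_\pi}$ episodes. We prove three theorems.

1. *Value and learning* (Theorem 5.1). Away from the thresholds $T\asymp B^{f_\pi}$, the optimal reward is asymptotically the value of the usual LP **restricted to policies with $B^{f_\pi}\gg T$**. Our algorithm, *Save and Repair*, attains this value without knowing the model and without extra budget.
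2. *Critical budget* (Theorem 6.1). Let $k^*=\max_\pi f_\pi$. The budget needed to survive $T$ episodes is $\Theta(T^{1/k^*})$, with no logarithmic gap. It is $O(\log T)$ if $k^*=\infty$.
3. *All exponents* (Theorem 7.1). The finite values of $k^*$ possible with $d$ resources are exactly the integers reached by a certain kind of addition chain of length at most $d$.

Our constants depend on the instance. This is necessary: for budgets below $\sqrt T/4$, no learner has sublinear regret uniformly over instances (Proposition 6.2).

## 2 Related work

**Knapsacks and CMDPs.** Bandits with knapsacks (Badanidiyuru et al., 2018) and episodic CMDPs (Efroni et al., 2020; Brantley et al., 2020) are analyzed through an LP on mean costs. The bound of Anonymous (2027) is uniform over instances with one nonnegative cost, and we do not improve it in that case.

**Signed costs.** Kumar and Kleinberg (2022) assume a known arm that replenishes every resource. Bernasconi et al. (2024) and Chiefari et al. (2026) also rely on a designated safe action. Chzhen et al. (2023) handle signed costs with terminal constraints and budgets down to order $\sqrt T$. Survival bandits (Perotto et al., 2019; Riou et al., 2022) have no safe action, but have a single resource, which is the reward itself.

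Table 1: Guarantees at small budgets.

| Work | Costs | Main assumption | Budget | Regret constants |
|---|---|---|---|---|
| Anonymous (2027) | one, nonnegative | none | $\tilde\omega(1)$ | uniform |
| Kumar and Kleinberg (2022) | several, signed | replenishing arm, separation | constant | instance-dependent |
| Chzhen et al. (2023) | several, signed | feasibility margin | $\tilde\Omega(\sqrt T)$ | margin-dependent |
| This paper | several, signed | none | $\omega(\log T)$, away from at most $d+1$ thresholds | instance-dependent |

**Classifications of rates.** Waste in stochastic bin packing is linear, of order $\sqrt T$, or bounded (Courcoubetis and Weber, 1990). Perchet and Mannor (2013) study when approachability has rate $1/T$ instead of $1/\sqrt T$. Our intermediate exponents arise because the actions that correct noise create noise of their own. We know of no earlier classification of the hard-stopping value with signed costs.

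**Techniques.** Quadratic balance identities are standard in queueing (Bertsimas et al., 1994). Steering resources by perturbing an LP mixture appears in Flajolet and Jaillet (2015) and Kumar and Kleinberg (2022). Our excursion bound follows Hajek (1982). Fitting the most degenerate plausible model is the idea behind Hodges' estimator (see Le Cam, 1953).

## 3 Preliminaries

The MDP has $S$ states, $A$ actions, horizon $H$, and a fixed initial law. At each triple $(h,s,a)$, a reward in $[0,1]$, a cost in $[-1,1]^d$, and a next state are drawn from a fixed joint law, independently of the past. Interaction lasts at most $T$ episodes. It ends earlier if, at the end of an episode, some coordinate of the cumulative cost exceeds $B$. The reward of such an episode is lost. A strategy *survives* if this never happens.

Let $\mathsf{Rew}_T$ be the retained reward. Let $\mathrm{OPT}_{\mathrm{HS}}$ be the supremum of its expectation over all strategies that know the model. We assume $T\ge3$ and $1\le B\le T$. The letter $C$ denotes constants that depend only on the instance and may change between lines. Put $K=2^d$.

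**Moves.** Let $\Pi$ be the set of deterministic Markov policies. Policy $\pi$ has expected episode reward $R(\pi)$ and random episode cost $G_\pi$. For each resource $i\in[d]$, introduce a *saving move* with cost $G_i=e_i$. It is a bookkeeping operation that marks one unit as reserve and uses no episode.

For a move $\alpha\in\mathcal M=\Pi\sqcup[d]$, let $m_\alpha=\mathbb EG_\alpha$. Let $W_\alpha$ be the range of $\Sigma_\alpha=\mathbb E[G_\alpha G_\alpha^\top]$. It is the smallest subspace containing $G_\alpha$ almost surely.

A mixture $x$ of moves is *balanced* if $\sum_\alpha x_\alpha m_\alpha=0$. The *core* of $\mathcal F\subseteq\mathcal M$ is the union of the supports of the balanced mixtures on $\mathcal F$. By averaging, a nonempty core is itself the support of a balanced mixture. The cone generated by its means therefore equals their span. The theorem of the alternative of Tucker (1956) gives a vector $\psi$ such that

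$$\psi^\top m_\alpha=0\ \text{ on }\operatorname{core}(\mathcal F),\qquad \psi^\top m_\alpha>0\ \text{ on }\mathcal F\setminus\operatorname{core}(\mathcal F).\tag{1}$$

**The hierarchy.** Set $\mathcal M_0=\mathcal M$, and associate with each level $\mathcal M_k$ the spaces

$$L_k=\operatorname{span}\{m_\alpha:\alpha\in\mathcal M_k\},\qquad E_k=\operatorname{span}\{e_i:i\in[d]\cap\mathcal M_k\}.$$

For $k\ge1$, with $N_1=\mathbb R^d$, define

$$N_k=\bigcap_{1\le l\le k/2}(L_{k-l}+E_l),\qquad \mathcal F_k=[d]\cup\{\pi:W_\pi\subseteq N_k\},\qquad \mathcal M_k=\operatorname{core}(\mathcal F_k).\tag{2}$$

By induction, all these sets decrease with $k$. The *exponent* of a move is $f_\alpha=\min\{k:\alpha\notin\mathcal M_k\}$, possibly infinite. Let $\mathcal K$ consist of $1$ and all finite exponents. For $k\in\mathcal K$, let $k^+$ be the next element of $\mathcal K$, or $\infty$ if there is none. We use the convention $T/B^\infty=0$.

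With $\Pi_k=\Pi\cap\mathcal M_k$, define

$$v_k=\max\Big\{\sum_\pi\omega_\pi R(\pi):\ \omega\in\Delta(\Pi_k),\ \sum_\pi\omega_\pi m_\pi\le0\Big\}.\tag{3}$$

For $k\ge1$ this LP is feasible whenever $\Pi_k\ne\varnothing$. Otherwise set $v_k=0$. The value $v_1$ is the ordinary CMDP value. Under Slater's condition all exponents are infinite and $v_k=v_1$ for every $k$.

**Lemma 3.1** (Adapted basis). *There are a basis $w_1,\dots,w_d$ and labels $1\le r_b\le p_b\le\infty$ such that*

$$L_k=\operatorname{span}\{w_b:p_b>k\},\quad E_k=\operatorname{span}\{w_b:r_b>k\},\quad N_k=\operatorname{span}\{w_b:p_b+r_b>k\}.\tag{4}$$

*Every finite label lies in $\mathcal K$, and every element of $\mathcal K\setminus\{1\}$ equals some $p_b+r_b$. Hence $|\mathcal K|\le d+1$ and $\max\mathcal K\le K$.*

Informally, direction $w_b$ can be given room $B^{r_b}$ and can be pushed back $B^{p_b}$ times. It can therefore absorb total variance $B^{p_b+r_b}$. For the dual basis $(\theta_b)$, (2) and (4) give

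$$f_\alpha>p_b\ \Rightarrow\ \theta_b^\top m_\alpha=0,\qquad\quad f_\alpha>p_b+r_b\ \Rightarrow\ \theta_b^\top G_\alpha=0\ \text{ a.s.}\tag{5}$$

## 4 Algorithm

The algorithm identifies the hierarchy, builds successively larger reserves, and then follows a solution of (3). It corrects a direction only when the accumulated error approaches the available room.

**Fitting the moments.** Play each policy $\lceil\sqrt B\rceil$ times and put $\varepsilon=B^{-1/5}$. Consider all tuples $(m_\pi,\Sigma_\pi)_{\pi\in\Pi}$ within $\varepsilon$, entrywise, of the empirical moments. The *signature* of a tuple lists the dimensions of

$$\operatorname{span}\{m_\alpha:\alpha\in\mathcal F\}\quad\text{and}\quad\operatorname{span}\{m_\alpha:\alpha\in\mathcal F\}+W_\pi\qquad(\mathcal F\subseteq\mathcal M,\ \pi\in\Pi).$$

Choose a tuple minimizing the sum of these dimensions. Compute its hierarchy and its bases $\hat w_b,\hat\theta_b$ by the construction in Appendix A.1.

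**Three kinds of mixtures.** Using the fitted means and empirical rewards, choose the following.

- For $j\ge2$, the *saving mixture* $x^{(j)}$ is a balanced mixture on $\mathcal M_{j-1}$ whose smallest weight is as large as possible.
- For $p_b\ge2$, the *repair mixtures* $x_b^\pm$ use moves of exponent at least $p_b$. Their means are $\pm c_b^\pm\hat w_b$, with the speeds $c_b^\pm>0$ as large as possible.
- The *working mixture* $x^*$ is a solution of (3), balanced by adding saving moves and then normalized. It is supported on $\mathcal M_k$ and gives policies total weight at least $1/(1+dH)$.

> **Algorithm 1** Save and Repair
>
> **Require:** $T,B$
>
> 1. Explore and fit the moments. Let $k$ be the largest element of the fitted $\mathcal K$ with $B^k\le T$.
> 2. Set $g=\max\{T/B^{k^+},(\log T)/B\}$ and $\eta=g^{1/(6K^2)}$.
> 3. Set $s_j=\eta^{2\min\{j,K+1\}}B$, $z_j=\eta s_j$, and $n^*=2(1+dH)T$.
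> 4. Let $J$ be the least $j\ge2$ with $z_j^j\ge n^*$.
> 5. **For** $j=2,\dots,\min\{J-1,K\}$, run $\mathrm{Hold}(j,x^{(j)},\lfloor\eta z_j^j\rfloor)$.
> 6. Run $\mathrm{Hold}(J,x^*,n^*)$.

> **Algorithm 2** $\mathrm{Hold}(j,x,n)$
>
> 1. Set $y=0$, $\bar r_b=\min\{r_b,j-1,K\}$, and $\varrho_b=s_j^{\bar r_b}$.
> 2. **Repeat** until $n$ base steps or $2n$ steps in total have been made:
>    - Let $\mathcal V=\{b:p_b\ge2,\ |\hat\theta_b^\top y|>\varrho_b\}$.
>    - If $\mathcal V=\varnothing$, draw a move from $x$ (*base step*).
>    - Otherwise pick $b\in\mathcal V$ uniformly, and draw a move from the mixture $x_b^\pm$ whose sign opposes $\hat\theta_b^\top y$ (*repair of $b$*).
>    - Make the move and add its realized cost to $y$.

If an instruction is undefined, or the algorithm finishes with episodes left, it plays arbitrary policies from then on.

## 5 Regret Upper Bound Guarantees

One statement identifies the benchmark and bounds the regret against it.

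**Theorem 5.1** (Value and regret). *Fix any instance. Let $k$ be the largest element of $\mathcal K$ with $B^k\le T$, and put*

$$\Gamma=\max\Big\{\frac{B^k}{T},\ \frac{T}{B^{k^+}},\ \frac{\log T}{B}\Big\},\qquad c=\frac1{6\cdot4^d}.$$

*Algorithm 1 satisfies*

$$T(v_k-C\Gamma^c)\ \le\ \mathbb E[\mathsf{Rew}_T]\ \le\ \mathrm{OPT}_{\mathrm{HS}}\ \le\ T(v_k+C\Gamma^c).\tag{6}$$

Thus expected regret is $o(T)$ whenever $B=\omega(\log T)$ and each ratio $B^j/T$, $j\in\mathcal K$, tends to zero or infinity. If $B=T^\gamma$ with $0<\gamma<1$ and $1/\gamma\notin\mathcal K$, then regret is $O(T^{1-\gamma'})$ for some $\gamma'>0$.

### 5.1 Proof sketch

**1. Identification (Lemma A.1).** Small perturbations cannot decrease a rank. The fitted tuple therefore has the true signature, which forces the true hierarchy. The identities (5) then hold *exactly* for the moves the learner uses. This is why estimates from $O(\sqrt B)$ episodes remain adequate over much longer horizons.

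**2. Counting repairs (Lemma B.1).** A repair lowers $(\theta_b^\top y)^2$ by order $\varrho_b$ in expectation. The number of repairs is thus controlled by the variance received in that direction, divided by $\varrho_b$. Repairs create variance in other directions, but (5) makes the resulting system of inequalities a contraction.

**3. Building reserves (Proposition B.2).** A call at level $j$ needs reserves of order at most $B^{j-1}$. These are supplied by earlier calls, which take a vanishing fraction of the time.

**4. No strategy does better (Lemma C.2).** Every strategy is limited to about $B^k$ uses of policies outside $\Pi_k$. LP duality then bounds its reward by approximately $Tv_k$.

## 6 Lower Bound Guarantees

Let $k^*=\max_\pi f_\pi$ be the *lifetime exponent* of the instance.

**Theorem 6.1** (Critical budget). *If $k^*<\infty$, every strategy survives with probability at most $C(B^{k^*}/T)^{1/(2k^*)}$. For every value of $k^*$, some strategy survives with probability at least*

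$$1-C\max\{T/B^{k^*},(\log T)/B\}^c.$$

*Consequently, for fixed $\delta\in(0,1)$, the least budget permitting survival with probability $1-\delta$ is $\Theta(T^{1/k^*})$ if $k^*<\infty$, and $O(\log T)$ otherwise.*

**Proof idea.** Suppose the limits on usage and reserves hold below level $k$, and take $\theta\perp L_{k-l}+E_l$. Along $\theta$, the remaining budget has size about $B^l$ and receives total drift about $B^{k-l}$. Its quadratic variation is then at most about $B^k$. This limits every policy with noise along $\theta$. The vector $\psi$ in (1) limits the remaining moves outside the core.

The next result explains why Theorem 5.1 must depend on the instance. Riou et al. (2022) found a related obstruction at constant budgets.

**Proposition 6.2** (No uniform guarantee). *If $2\le B\le\sqrt T/4$, every learner has expected regret at least $T/2$ on some instance with $d=H=S=1$ and $A=100$.*

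## 7 Which exponents occur

An addition chain builds an integer from $1$ by repeatedly adding two numbers already built (Knuth, 1997, §4.6.3). We need a variant in which every smaller summand is also doubled.

An *anchored chain* is a list of distinct pairs $(p,r)$ of positive integers, with $p\ge r$, satisfying two conditions:

- Each entry of a pair is $1$ or the sum of an earlier pair.
- Whenever $(p,r)$ is in the list, so is $(r,r)$.

Its length is the number of pairs. It *reaches* $1$ and the sums of its pairs.

**Theorem 7.1** (All lifetime exponents). *An integer $k$ is the lifetime exponent of an instance with $d$ resources if and only if an anchored chain of length at most $d$ reaches $k$. Every such exponent already occurs with $H=S=1$.*

| Resources | Finite lifetime exponents |
|---|---|
| 1 | 1, 2 |
| 2 | 1, 2, 3, 4 |
| 3 | 1, 2, 3, 4, 5, 6, 8 |

Repeated doubling attains $2^d$. Doubling and adding one shows that every $k\ge2$ occurs with at most $2\log_2k$ resources.

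Although (2) refers to exponentially many policies, the classification is tractable.

**Proposition 7.2** (Computation). *Suppose the initial law, the mean rewards, and the first and second moments of (cost, next-state indicator) at each triple are given as rationals. Then $\mathcal K$, $k^*$, and $(v_k)_{k\in\mathcal K}$ are computable in polynomial time.*

## 8 Conclusion

With signed costs, the value of a small budget depends on how long each policy's noise can be stored or corrected. The hierarchy (2) measures this through integer exponents, and a learner can attain the resulting value on every instance.

Some questions remain. Theorem 5.1 does not determine the value when $B$ is of the same order as a threshold, or when $B=O(\log T)$. The exponent $c$ is not optimized. Algorithm 1 enumerates policies and minimizes ranks, so it is not computationally efficient.

## A The hierarchy and its estimation

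### A.1 Construction of the basis

*Proof of Lemma 3.1.* We use the standard simultaneous splitting of two flags. Choose $k_0$ such that $\mathcal M_k$ is constant for $k\ge k_0$. For $1\le p,r\le k_0+1$, put $U_{p,r}=L_{p-1}\cap E_{r-1}$. Set $U_{p,r}=\{0\}$ if either index is $k_0+2$. Let $V_{p,r}$ be the orthogonal complement of $U_{p+1,r}+U_{p,r+1}$ inside $U_{p,r}$.

Downward induction gives $U_{p,r}=\sum_{p'\ge p,\,r'\ge r}V_{p',r'}$. Since $U_{p+1,r}\cap U_{p,r+1}=U_{p+1,r+1}$,

$$\dim V_{p,r}=\dim U_{p,r}-\dim U_{p+1,r}-\dim U_{p,r+1}+\dim U_{p+1,r+1}.$$

These dimensions sum to $\dim U_{1,1}=d$, so $\mathbb R^d$ is the direct sum of the $V_{p,r}$. Choose an orthonormal basis of each summand and label its vectors $(p,r)$, writing $\infty$ for $k_0+1$. This gives the formulas for $L_k$ and $E_k$. The inclusion $E_k\subseteq L_k$ gives $r_b\le p_b$.

The space $L_{k-l}+E_l$ is spanned by all basis vectors except those with $r_b\le l\le k-p_b$. Such an $l\le k/2$ exists exactly when $p_b+r_b\le k$, because then $l=r_b$ works. This gives the formula for $N_k$.

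A finite label is an index at which $\mathcal M_k$ changes, so it lies in $\mathcal K$. For $k\ge2$, a change in $\mathcal M_k$ requires $N_k\ne N_{k-1}$, and hence $k=p_b+r_b$ for some $b$. So $|\mathcal K|\le d+1$. Each element of $\mathcal K\setminus\{1\}$ is at most twice its predecessor, so $\max\mathcal K\le2^d$. □

### A.2 The fitted model

We use the following fact (Wedin, 1973). Among matrices of a fixed rank, the pseudoinverse and the orthogonal projections onto the range and kernel are locally Lipschitz.

**Lemma A.1** (Correct fit). *The following hold with probability at least $1-C\exp(-B^{1/10}/C)$.*

1. *The fitted sets $\mathcal M_k$ equal the true ones.*
2. *There is a true basis satisfying (4), with the fitted labels, such that $\|\hat w_b-w_b\|+\|\hat\theta_b-\theta_b\|\le C\varepsilon$ and $\|w_b\|+\|\theta_b\|\le C$.*
3. *The weights of the saving mixtures and the speeds $c_b^\pm$ lie in $[1/C,C]$.*
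4. *A policy drawn from $x^*$ has expected reward at least $v_k-C\varepsilon$.*

*Proof.* We may assume $B$ is large. By Hoeffding's inequality, the empirical moments and rewards are within $\varepsilon$ of the truth with the stated probability. The true tuple is then a candidate, and all candidates are within $2\varepsilon$ of it. Rank is lower semicontinuous, so each dimension in a candidate's signature is at least its true value. The minimizer therefore has exactly the true signature.

For item 1, suppose the hierarchies agree below level $k$. Each test $W_\pi\subseteq L_{k-l}+E_l$ compares two entries of the signature, so the sets $\mathcal F_k$ agree. Take a true balanced mixture with support $\mathcal M_k$, and project it onto the kernel of the matrix of fitted means on $\mathcal M_k$. It moves by $O(\varepsilon)$ and stays positive. Thus the fitted core contains $\mathcal M_k$.

Next project the vector $\psi$ of (1) onto the orthogonal complement of those fitted means. It also moves by $O(\varepsilon)$, so it stays positive on the fitted means of $\mathcal F_k\setminus\mathcal M_k$. Thus the fitted core contains nothing else. Only finitely many sets occur, so one bound on $\varepsilon$ serves all $k$.

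For item 2, the signature determines the dimension of every sum and intersection in Section A.1. Hence the fitted projection onto each $V_{p,r}$ is within $O(\varepsilon)$ of the true one. Project the fitted orthonormal basis onto the true $V_{p,r}$ and orthonormalize it. The true direct sum is fixed, so the resulting basis and its dual have bounded norms.

For item 3, the projected mixtures used for item 1 have weights bounded below. To obtain mean proportional to $\pm\hat w_b$, add to such a mixture a small constant multiple of the minimum-norm representation of $\pm\hat w_b$, and normalize. That representation is bounded because the pseudoinverse is.

For item 4, balance a true solution of (3) by saving moves. Add $C'\varepsilon$ times a balanced mixture with support $\mathcal M_k$, and project onto the fitted kernel. For a large enough constant $C'$, all weights stay nonnegative. After normalization, this is a fitted feasible solution of value at least $v_k-C\varepsilon$. Finally, empirical and true rewards differ by at most $\varepsilon$. □

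## B Analysis of the algorithm

Fix any $k\in\mathcal K$ with $\Pi_k\neq\varnothing$, and run Algorithm 1 with this $k$. This appendix does not use $B^k\le T$. We may assume that $g$ is smaller than a suitable instance-dependent constant, since otherwise Proposition B.2 is trivial.

Because $g\ge1/B\ge1/T$ and $2K+3\le3K^2$,

$$\varepsilon\le\eta,\qquad s_j\ge z_j\ge\sqrt g\,B\ge\max\{\sqrt B,\ g^{-1/2}\log T\}.\tag{B.1}$$

In particular, $J$ exists. If $k^+<\infty$, then

$$z_{k^+}^{k^+}\ge\eta^{3K^2}B^{k^+}\ge T/\sqrt g\ge n^*.$$

Thus $J\le k^+$ in all cases, and $x^*$ is supported on $\mathcal M_k\subseteq\mathcal M_{J-1}$.

The event of Lemma A.1 fails with probability at most $C\eta$. We condition on an exploration outcome in that event. For the analysis, we let the algorithm continue past the horizon and past any budget crossing.

### B.1 One call

**Lemma B.1** (Repairs are few and errors stay small). *Let $j\ge2$ and $1\le n\le\min\{z_j^j,n^*\}$. Let $x$ be a mixture on $\mathcal M_{j-1}$ that is balanced for the fitted means. On an event of probability at least $1-C\eta$, $\mathrm{Hold}(j,x,n)$ completes $n$ base steps and satisfies*

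$$|y_i|\le Cs_j^{\min\{f_i,\,j-1,\,K\}}\qquad(i\in[d])\tag{B.2}$$

*throughout. The expected number of repairs on this event is at most $C\eta n$.*

*Proof.* Write $s=s_j$, $z=z_j$, and $y^b=\theta_b^\top y$. Stop the process when the call ends or some $|y^b|$ exceeds $3\varrho_b$.

**The tests are accurate.** The coordinate subspace $E_{r_b}$ is the same in the fitted and true models. Both $\hat\theta_b$ and $\theta_b$ therefore annihilate every $w_{b'}$ with $r_{b'}>r_b$. For all other $b'$, we have $\varrho_{b'}\le\varrho_b$. Before stopping,

$$|\hat\theta_b^\top y-y^b|\le C\varepsilon\varrho_b\le\varrho_b/2.$$

So a repair of $b$ occurs only when $|y^b|\ge\varrho_b/2$, and it has the correct sign. Conversely, if $p_b\ge2$ and $|y^b|\ge2\varrho_b$, then $b\in\mathcal V$.

**Counting repairs.** Give base steps type $0$ and level $\ell_0=j$. Give repairs of $b$ type $b$ and level $\ell_b=\min\{p_b,j\}$. A step of type $\beta$ uses only moves of exponent at least $\ell_\beta\ge2$.

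Fix $b$ with $p_b\ge2$. For a step of type $\beta\ne b$, the increment of $y^b$ is bounded and has three properties.

- Its conditional mean is $O(\eta)$, because $\hat\theta_b$ annihilates the fitted mean of the step.
- Its conditional mean is zero if $\ell_\beta>\ell_b$. Indeed, then $\ell_b=p_b$, and (5) applies.
- It is zero almost surely if $\ell_\beta>\ell_b+\bar r_b$. Indeed, then $r_b\le p_b\le\min\{j-1,K\}$. So $\ell_b=p_b$ and $\bar r_b=r_b$, and (5) applies.

A repair of $b$ moves $y^b$ toward zero by at least $1/C$ in expectation. Since $\varrho_b$ is large, it lowers $(y^b)^2$ by at least $\varrho_b/C$ in expectation.

Let $n_\beta$ be the expected number of steps of type $\beta$ up to stopping. The quantity $(y^b)^2$ starts at zero and stays nonnegative. Summing its conditional increments gives

$$n_b\le C\eta\sum_{\beta:\,\ell_\beta\le\ell_b}n_\beta+\frac C{\varrho_b}\sum_{\beta:\,\ell_\beta\le\ell_b+\bar r_b}n_\beta.$$

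Put $\phi=\max_\beta n_\beta/z^{\ell_\beta}$. Since $z=\eta s\ge1$ and $\varrho_b=s^{\bar r_b}$,

$$n_b/z^{\ell_b}\le C(\eta+\eta^{\bar r_b})\phi\le C\eta\phi.$$

For small $\eta$, the maximum is therefore attained by the base type. Hence

$$\phi\le n/z^j\le1,\qquad n_b\le C\eta n.\tag{B.3}$$

By Markov's inequality, the process makes $n$ or more repairs before stopping with probability at most $C\eta$.

**Directions with $p_b=1$.** Here $r_b=1$ and $\varrho_b=s$. By (5), $y^b$ is a martingale that changes only at steps of level two. By (B.3), its second moment at stopping is at most $Cz^2=C\eta^2s^2$. It exits $[-3s,3s]$ with probability at most $C\eta^2$.

**Directions with $p_b\ge2$.** While $|y^b|\ge2\varrho_b$, each step repairs $b$ with probability at least $1/d$, and other steps contribute mean $O(\eta)$. Thus $|y^b|$ has drift at most $-1/C$ and bounded increments. It follows that $\exp(|y^b|/C')$ is a supermartingale during each such excursion, for a large enough constant $C'$.

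An excursion therefore passes $3\varrho_b$ with probability at most $Ce^{-s/C}$. There are at most $2n\le CT$ excursions. By (B.1), their total failure probability is at most $C/T\le C\eta$.

Outside these failures, the call completes and $|y^b|\le3\varrho_b$ throughout. By (4), the $i$th coordinate of $w_b$ can be nonzero only if $r_b\le f_i$. Expanding $y=\sum_by^bw_b$ proves (B.2). □

### B.2 Survival and reward

**Proposition B.2.** *The algorithm survives with probability at least $1-C\eta$, and $\mathbb E[\mathsf{Rew}_T]\ge T(v_k-C\eta)$.*

*Proof.* There are at most $K$ calls. Intersect their events from Lemma B.1.

The saving call at level $l$ makes $M_l=\lfloor\eta^{l+1}s_l^l\rfloor$ independent base draws. By (B.1), $M_l\ge1/\eta$. Lemma A.1(3) and Chebyshev's inequality show that, except with probability $C\eta$, each such call saves at least $M_l/C$ units of every resource $i$ with $f_i\ge l$.

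Let $D_i$ be the number of saving moves made so far for resource $i$. Its true cumulative cost equals

$$(\text{exploration cost})+\sum_{\text{calls so far}}y_i-D_i.$$

Consider a call at level $j$, and put $l=\min\{f_i,j-1,K\}$. If $l=1$, then (B.2) gives $|y_i|\le C\eta B$. If $l\ge2$, then the saving call at level $l$ has already finished, and $s_j\le\eta^2s_l$. In that case

$$|y_i|\le C\eta^{2l}s_l^l\le C\eta M_l\le C\eta D_i.$$

Since $D_i$ never decreases, the cumulative cost is always at most

$$C\sqrt B+C\eta(B+D_i)-D_i\le B.$$

This proves survival.

Exploration uses at most $C\sqrt B\le C\eta T$ episodes. By the minimality of $J$, each saving call uses at most $2\eta n^*$ episodes. On the good event, the last call makes at most $C\eta T$ repairs in expectation.

Draw the base steps of the last call in advance as an infinite i.i.d. sequence. Except with probability $C/T$, its first $n^*$ steps contain at least $T$ policy episodes. The first $T$ policy episodes have expected total reward at least $T(v_k-C\eta)$. Each episode of another kind displaces at most $H$ of that reward. The failure events lose at most $HT\cdot C\eta$. □

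## C Proof of the lower bounds

### C.1 Adaptivity within an episode

A history-dependent rule can cancel noise before the episode ends. The next lemma shows that doing so requires policies with nonzero drift in that direction.

**Lemma C.1** (Episode reduction). *Consider any rule for acting during one episode, with total cost $G$. There is a mixture $\lambda\in\Delta(\Pi)$ with the same expected reward and cost such that, for every unit vector $\theta$,*

$$\sum_\pi\lambda_\pi\mathbb E(\theta^\top G_\pi)^2\le\mathbb E(\theta^\top G)^2+C\sum_\pi\lambda_\pi|\theta^\top m_\pi|.$$

*Proof.* Let $q_h(s,a)$ be the rule's occupancy measure. Define $\bar\pi_h(a\mid s)=q_h(s,a)/q_h(s)$, using the uniform law when $q_h(s)=0$. Let $\lambda$ draw every $\pi_h(s)$ independently from $\bar\pi_h(\cdot\mid s)$. Playing $\lambda$ is equivalent to playing $\bar\pi$, and has occupancy $q$.

Let $V_h$ and $D_h$ be the value and advantage functions of $\bar\pi$ for the scalar step costs $\tilde c_h=\theta^\top c_h$. Under any rule, given the history up to $s_{h+1}$, the expected remaining cost is $V_{h+1}(s_{h+1})$ plus the expected sum of later advantages. Hence

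$$\mathbb E(\theta^\top G)^2=\sum_h\mathbb E\big[\tilde c_h^2+2\tilde c_hV_{h+1}(s_{h+1})\big]+2\sum_{h<h'}\mathbb E\big[\tilde c_hD_{h'}(s_{h'},a_{h'})\big].$$

The first sum is the same for all rules with occupancy $q$. The second vanishes under $\bar\pi$. Under the given rule, its absolute value is at most $C\sum_{h,s,a}q_h(s,a)|D_h(s,a)|$.

Finally, conditioning $\lambda$ on $\pi_h(s)=a$ changes its expected scalar cost by $q_h(s)D_h(s,a)$. Therefore

$$q_h(s,a)D_h(s,a)=\sum_\pi\lambda_\pi\big(\mathbf 1\{\pi_h(s)=a\}-\bar\pi_h(a\mid s)\big)\theta^\top m_\pi.\tag{C.1}$$

Summing absolute values proves the lemma. □

### C.2 Limits on usage and reserves

Fix any strategy. Let $\tau\le T$ be its number of attempted episodes, and let $G_t$ be the cost of episode $t$. The remaining budget $X_t=B\mathbf 1-\sum_{t'\le t}G_{t'}$ has coordinates at least $-H$ for $t\le\tau$.

Apply Lemma C.1 conditionally before episode $t$ to obtain a predictable mixture $\lambda_t$. Put $n_t(\pi)=\sum_{t'\le t}\lambda_{t'}(\pi)$, extended additively to sets of policies.

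**Lemma C.2** (Usage bounds). *Let $\xi\ge1$ and $u_k=\xi^{2k-1}B^k$. There are stopping times $\tau=\sigma_0\ge\sigma_1\ge\dots\ge\sigma_K$ such that, for $1\le k\le K$, we have $\mathbb P(\sigma_k<\tau)\le C/\xi$ and, for all $t\le\sigma_k$,*

$$n_t(\Pi\setminus\Pi_k)\le Cu_k,\qquad |X_{t,i}|\le Cu_k\quad(i\in[d]\setminus\mathcal M_k).\tag{C.2}$$

*Proof.* Assume the claim below level $k$, and write $\sigma=\sigma_{k-1}$.

**Policies that fail the noise test.** Let $1\le l\le k/2$, and let $\theta\perp L_{k-l}+E_l$ be a unit vector. The induction hypothesis gives

$$|\theta^\top X_t|\le Cu_l\quad(t\le\sigma),\qquad\sum_\pi n_\sigma(\pi)|\theta^\top m_\pi|\le Cu_{k-l}.$$

Sum the identity

$$(\theta^\top G_t)^2=(\theta^\top X_t)^2-(\theta^\top X_{t-1})^2+2(\theta^\top X_{t-1})(\theta^\top G_t)$$

over $t\le\sigma$, take expectations, and apply Lemma C.1. Since $1\le u_l\le u_{k-l}$ and $u_lu_{k-l}=u_k/\xi$, we obtain

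$$\sum_\pi\mathbb E[n_\sigma(\pi)]\ \mathbb E(\theta^\top G_\pi)^2\le C(u_l^2+u_lu_{k-l}+u_{k-l})\le Cu_k/\xi.$$

Every $\pi\notin\mathcal F_k$ has $\mathbb E(\theta^\top G_\pi)^2>0$ for some such $l$ and $\theta$. Therefore

$$\mathbb E\,n_\sigma(\Pi\setminus\mathcal F_k)\le Cu_k/\xi.\tag{C.3}$$

For $k=1$ this is trivial, since $\mathcal F_1=\mathcal M$.

**Moves outside the core.** Take $\psi$ from (1) for $\mathcal F_k$. Because $[d]\subseteq\mathcal F_k$, we have $\psi\ge0$, with $\psi_i>0$ for $i\notin\mathcal M_k$. Define

$$Y_t=\psi^\top(X_t+H\mathbf 1)+\sum_{\pi\in\Pi\cap\mathcal F_k}n_t(\pi)\,\psi^\top m_\pi.$$

Every summand is nonnegative. The increments are bounded, and their conditional means are at most $C\lambda_t(\Pi\setminus\mathcal F_k)$. Also $Y_0\le CB\le Cu_k/\xi$.

Let $\sigma_k$ be the smaller of $\sigma$ and the first $t\ge0$ with $Y_t>u_k$. By (C.3), $\mathbb EY_{\sigma_k}\le Cu_k/\xi$. Markov's inequality gives $\mathbb P(\sigma_k<\sigma)\le C/\xi$.

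Up to $\sigma_k$ we have $Y_t\le Cu_k$. This bounds the required coordinates $X_{t,i}$ and the usage of policies in $\mathcal F_k\setminus\mathcal M_k$. Finally, also stop $\sigma_k$ as soon as $n_t(\Pi\setminus\mathcal F_k)>u_k$. By (C.3), this happens with probability at most $C/\xi$. Now all of (C.2) holds. □

### C.3 Completing the proofs

*Proof of Theorem 5.1.* The first inequality in (6) is Proposition B.2, because $\eta=g^c\le\Gamma^c$. It is trivial if $\Pi_k=\varnothing$. The second holds by the definition of $\mathrm{OPT}_{\mathrm{HS}}$.

For the third, LP duality for (3) gives $\nu\ge0$ with

$$R(\pi)\le v_k+\nu^\top m_\pi+C\,\mathbf 1\{\pi\notin\Pi_k\}\qquad(\pi\in\Pi).$$

If $\Pi_k$ is empty, take $\nu=0$. Sum this inequality with weights $\mathbb E\,n_{\sigma_k}(\pi)$. Each cumulative cost is at most $B+H$, and the reward after $\sigma_k$ is at most $HT\,\mathbf 1\{\sigma_k<\tau\}$. By Lemma C.2, every strategy has expected reward at most

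$$Tv_k+Cu_k+CT/\xi.$$

Choose $\xi=(T/B^k)^{1/(2k)}$. Then $u_k=T/\xi$ and $1/\xi\le\Gamma^c$. □

*Proof of Theorem 6.1.* Suppose $k^*<\infty$. We may assume $B^{k^*}\le T$. Apply Lemma C.2 with $k=k^*$ and $\xi=(T/B^{k})^{1/(2k)}$. Since $\Pi_{k^*}$ is empty,

$$\sigma_k=n_{\sigma_k}(\Pi)\le CT/\xi.$$

For $\xi>C$, survival requires $\sigma_k<\tau$, which has probability at most $C/\xi$. For smaller $\xi$, the claimed bound is trivial.

For the other direction, suppose $k^*\ge2$. Apply Proposition B.2 to the largest $k\in\mathcal K$ below $k^*$. Then $\Pi_k\ne\varnothing$ and $k^+=k^*$, which gives the stated probability. If $k^*=1$, that bound is vacuous for $B\le T$, and the budget $HT$ always suffices. □

*Proof of Proposition 6.2.* All rewards equal one, and all costs are $\pm1$. In a reference instance, every action has mean cost $1/B$. Instance $a$ changes the mean cost of action $a$ to $-1/B$.

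In the reference instance, optional stopping gives $\mathbb E\tau\le B(B+1)\le2B^2\le T/8$. Some action $a$ is therefore played at most $B^2/50$ times in expectation. Each such play contributes divergence

$$\frac1B\log\frac{B+1}{B-1}\le\frac3{B^2}.$$

By the chain rule and Pinsker's inequality, the reference transcript and the transcript in instance $a$ are within total variation $\sqrt{0.03}<0.18$. The learner thus earns at most $0.31T$ in instance $a$.

Always playing $a$ crosses the budget with probability at most $\big(\frac{B-1}{B+1}\big)^B\le e^{-2}$, by the gambler's ruin formula. Hence $\mathrm{OPT}_{\mathrm{HS}}\ge0.86T$. □

## D Exponents and computation

### D.1 Anchored chains

*Proof of Theorem 7.1.* **Necessity.** List the distinct finite pairs $(p_b,r_b)$ in order of their sums. By Lemma 3.1, there are at most $d$ pairs, each entry is $1$ or an earlier sum, and the list reaches every element of $\mathcal K$.

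Suppose $(p,r)$ is listed. Then $E_{r-1}\ne E_r$, so some saving move $i$ has exponent $r$. The vector $\psi$ in (1) for $\mathcal F_r$ annihilates $L_r$ and has $\psi_i>0$. Hence $e_i\in E_{r-1}\setminus L_r$. By (4), some basis vector satisfies $r_b\ge r$ and $p_b\le r$. Its label is $(r,r)$, so the chain is anchored.

**The construction.** A single action of constant positive cost has exponent one. For $k\ge2$, take an anchored chain reaching $k$ and delete all pairs whose sum exceeds $k$. Use one resource for each remaining pair $(p_t,r_t)$. Extra resources can be given zero cost. They do not affect survival, so by Theorem 6.1 they do not affect the lifetime exponent.

Let $\bar t$ be the index of the pair $(r_t,r_t)$. Define a basis by

$$w_t=e_t\ \text{ if }t=\bar t,\qquad w_t=e_t-e_{\bar t}\ \text{ otherwise.}$$

For each $t$, include a work action with cost $\chi w_t$ and reward $1/(p_t+r_t)$. If $p_t\ge2$, choose an earlier pair $t'$ with sum $p_t$. Include two unrewarded transfer actions with costs $\frac12(\pm w_t+\chi w_{t'})$.

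**Its hierarchy.** We show by induction on $j$ that

$$L_j=\operatorname{span}\{w_t:p_t>j\},\qquad E_j=\operatorname{span}\{e_t:r_t>j\}=\operatorname{span}\{w_t:r_t>j\}.$$

This holds at $j=0$. If it holds below $j$, the calculation in Section A.1 gives $N_j=\operatorname{span}\{w_t:p_t+r_t>j\}$.

Work action $t$ thus lies in $\mathcal F_j$ exactly when $p_t+r_t>j$. The transfer actions $t$ lie in it exactly when $p_t>j$. All these actions belong to the core, since their means are zero or come in opposite pairs. The cone of their means is $L=\operatorname{span}\{w_t:p_t>j\}$.

Saving move $i$ belongs to the core exactly when $L$ contains a nonnegative vector with positive $i$th coordinate. If $r_i>j$, then $e_i\in L$. If $r_i\le j$, then the sum of the coordinates in $\{t:r_t=r_i\}$ vanishes on $L$, so there is no such vector. This completes the induction.

Work action $t$ therefore has exponent $p_t+r_t$, and $k^*=k$. With the chosen rewards, $v_j$ drops strictly at every sum in the chain. □

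### D.2 Computing the hierarchy

*Proof of Proposition 7.2.* For a set $Z$ of triples, let $\Pi(Z)$ be the policies that almost surely use only triples in $Z$. We show that both operations in (2) preserve sets of this form. By nesting, level $k$ need only consider policies in $\Pi_{k-1}$.

**The core.** Mixtures on $\Pi(Z)$ correspond to occupancy measures supported on $Z$. Linear programming finds such a measure $q$ and balancing saving weights with maximal joint support, or reports that none exist. Let $Z_k$ be the support of $q$.

The mixture constructed from $q$ in Lemma C.1 gives positive weight to every policy in $\Pi(Z_k)$, up to choices at states that policy never reaches. Hence $\Pi_k=\Pi(Z_k)$. The saving weights determine $E_k$.

Since $q$ is positive on $Z_k$, the occupancies of $\Pi(Z_k)$ span all signed solutions of the flow equations on $Z_k$, with total mass left free. Their image under the mean-cost map, together with $E_k$, spans $L_k$. One more occupancy LP gives $v_k$.

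**The noise test.** Let $\theta$ range over a basis of $N_{k+1}^\perp$. By (4), $\theta\perp L_k$. Equation (C.1) shows that all advantages vanish on $Z_k$. Under any $\pi\in\Pi(Z_k)$, the terms of

$$\theta^\top G_\pi=V_1(s_1)+\sum_h\big[\theta^\top c_h+V_{h+1}(s_{h+1})-V_h(s_h)\big]$$

are then orthogonal martingale differences. Their sum vanishes almost surely exactly when each term does.

The test therefore deletes every triple whose term has positive second moment. It deletes all triples if $V_1(s_1)$ has positive second moment. These moments are computable from the input.

**Running time.** By Lemma 3.1, the hierarchy can change only at $1$ or at a sum of two elements of $\mathcal K$ already found. So $O(d^2)$ levels need to be examined. By Section A.1, the intersection in (2) can be restricted to $l\in\mathcal K$. Each level is computed from the original input and subsets of triples and resources, so all bit lengths remain polynomial. □
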